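# A short proof of adaptation for conditionally Gaussian tensor-product spline priors

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short, self-contained proof of the theorem of De Jonge and Van Zanten on adaptive contraction rates for tensor-product spline priors with Gaussian coefficients and a random partition size. The sieve is a level set of the small ball function of the prior, so that its entropy bound is automatic. The prior mass and remaining mass conditions follow from one inequality, evaluated at an approximation of the truth and at a draw from the prior. The spline approximation is derived from the B-spline recursion and the mean value theorem. We recover the full theorem, including its logarithmic factors.

**AMS 2000 subject classifications:** Primary 62G20; secondary 62C10, 41A15.

**Keywords and phrases:** Adaptation, posterior contraction rate, tensor-product splines, small ball probability, sieve.

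## 1. Introduction

Contraction rates for nonparametric Bayes procedures are usually established by checking three properties of the prior, see [7, 8, 14]. The prior should put enough mass near the true function, it should put almost all of its mass on a set called the sieve, and the sieve should have small metric entropy. For hierarchical priors, checking these properties tends to be most of the work.

De Jonge and Van Zanten [5] did this for tensor-product splines on $[0,1]^d$ of fixed order $q$, with independent standard Gaussian B-spline coefficients and a prior on the number of knots. Their main result, Theorem 4.2 of [5], yields adaptation to every integer smoothness level up to $q$ in density estimation, regression and classification. Its proof uses reproducing kernel Hilbert spaces, the concentration function and Borell's inequality. It also takes the approximation and stability theory of tensor-product splines from Schumaker [12].

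The simplest earlier argument that we know of is due to Shen and Ghosal [13, Theorem 1 and Example 6]. They treat general random series and already dispense with Gaussian process theory. Their sieve truncates both the number and the size of the coefficients. They cover it one dimension at a time, estimate the two truncation probabilities, and solve a system of inequalities for three auxiliary sequences. They also need a good approximation of the truth with bounded coefficients, which for splines they obtain from the approximation theorem and the uniformly bounded dual basis in [12]. Related results were obtained by Arbel, Gayraud and Rousseau [1] for sieve priors, by Belitser and Serra [2] for random knots, and recently by Pyeon, Lim and Jeong [11] for splines on triangulations.

For the prior of [5] we simplify both halves of this argument. First, we take as the sieve the set of all functions around which a small ball has large prior mass. Only a limited number of such balls can be disjoint, so no covering number has to be computed. The other two conditions follow from the single inequality (4.8) below, together with Markov's inequality. There are no truncation levels and no system of inequalities to solve.

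Secondly, we use no approximation or stability theorem for splines, and no bounds for a dual basis on the spline space. It suffices to know the B-spline coefficients of polynomials. These show that a smooth function is exactly a B-spline series with slowly varying coefficients. Freezing the coefficients gives the approximation rate and the coefficient bound in one step.

The individual devices are classical. The expansion of polynomials is Marsden's identity [10], whose inductive proof we recall from De Boor [3]. The frozen coefficients are a version of the quasi-interpolant of De Boor and Fix [4], and the telescoping derivative that we use is familiar from that construction. Bounding entropy by counting disjoint balls of large probability is an argument of Kuelbs and Li [9], also used for Gaussian priors in [14]. Small balls with a random center were studied, in connection with quantization, by Dereich and Lifshits [6]. Our contribution is to combine these devices, applying the last two directly to the hierarchical prior.

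Section 2 contains the facts about splines and Section 3 an elementary small ball bound. In Section 4 we state and prove the theorem.

## 2. Preliminaries on splines

Throughout, the dimension $d\ge1$ and the order $q\ge2$ are fixed. We write $\|\cdot\|_\infty$ for the supremum norm on $[0,1]^d$ and $\|\cdot\|$ for the Euclidean norm. The space $C^r([0,1]^d)$ consists of the functions with continuous partial derivatives $D^\alpha$ for all multi-indices with $|\alpha|\le r$.

### 2.1. B-splines on the unit interval

For each $m\in\mathbb N$, let $(\tau_j)_{j\in\mathbb Z}$ be a nondecreasing sequence of knots with
$$
\tau_0\le0,\qquad \tau_j=j/m\ \ (0<j<m),\qquad \tau_m\ge1,\qquad \tau_{j+q}-\tau_j\le\kappa/m\ \ (j\in\mathbb Z), \tag{2.1}
$$
where $\kappa$ does not depend on $m$. The two usual conventions, repeated end knots and a uniformly continued grid, both satisfy this with $\kappa=q$. See also Section 4.4.

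B-splines are defined by $B_{j,1}=1_{[\tau_j,\tau_{j+1})}$ and
$$
B_{j,k+1}=\omega_{j,k}B_{j,k}+(1-\omega_{j+1,k})B_{j+1,k},\qquad \omega_{j,k}(x)=\frac{x-\tau_j}{\tau_{j+k}-\tau_j}, \tag{2.2}
$$
with $\omega_{j,k}=0$ if the denominator is zero. By induction, $B_{j,k}$ is nonnegative and vanishes outside $[\tau_j,\tau_{j+k})$. The functions $B_j=B_{j,q}$ with $-q<j<m$, restricted to $[0,1)$ and extended continuously to $1$, form the B-spline basis used in [5]. The other $B_{j,q}$ vanish on $[0,1)$.

**Lemma 2.1.** *There are linear functionals $\lambda_j$ on the polynomials of degree less than $q$ such that $p=\sum_j\lambda_j(p)B_j$ on $[0,1]$ for every such polynomial $p$. They satisfy $\lambda_j(1)=1$ and*
$$
\big|\lambda_j\big((\cdot-y)^k\big)\big|\le(\kappa/m)^k,\qquad 0\le k<q,\quad y\in[\tau_j,\tau_{j+q}].
$$

*Proof.* Put $\psi_{j,k}(u)=\prod_{i=1}^{k-1}(\tau_{j+i}-u)$. For $x\in[0,1)$, the recursion (2.2) and a shift of the summation index $j\in\mathbb Z$ give
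$$
\begin{aligned}
\sum_j\psi_{j,k+1}(u)B_{j,k+1}(x)
&=\sum_j\big[\omega_{j,k}(x)(\tau_{j+k}-u)+(1-\omega_{j,k}(x))(\tau_j-u)\big]\psi_{j,k}(u)B_{j,k}(x)\\
&=(x-u)\sum_j\psi_{j,k}(u)B_{j,k}(x).
\end{aligned}
$$
Since $\sum_jB_{j,1}(x)=1$, we obtain Marsden's identity $(x-u)^{q-1}=\sum_j\psi_{j,q}(u)B_j(x)$. It extends to $x=1$ by continuity.

Define $\lambda_j$ on monomials by matching the powers of $u$ in
$$
\lambda_j\big((\cdot-u)^{q-1}\big)=\psi_{j,q}(u).
$$
Matching powers in Marsden's identity then gives the expansion of $p$. Finally, substitute $u=y-v$ in the last display and compare the coefficients of $v^{q-1-k}$. This shows that $\lambda_j((\cdot-y)^k)$ is the average of the $\binom{q-1}{k}$ products of $k$ of the numbers $\tau_{j+1}-y,\dots,\tau_{j+q-1}-y$. The average is $1$ for $k=0$, and each of these numbers is at most $\kappa/m$ in absolute value. □

### 2.2. Tensor products

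From now on $j=(j_1,\dots,j_d)$ ranges over $\{1-q,\dots,m-1\}^d$, a set of size $J=(m+q-1)^d\le q^dm^d$. The tensor-product B-spline $B_j^m(x)=\prod_iB_{j_i}(x_i)$ is nonnegative and vanishes outside the nonempty box
$$
R_j=[0,1]^d\cap\prod_i[\tau_{j_i},\tau_{j_i+q}].
$$
On polynomials of degree less than $q$ in each variable, let $\lambda_j=\lambda_{j_1}\otimes\dots\otimes\lambda_{j_d}$. Taking products in Lemma 2.1 gives
$$
\sum_jB_j^m=1,\qquad p=\sum_j\lambda_j(p)B_j^m,\qquad \big|\lambda_j\big((\cdot-y)^\alpha\big)\big|\le(\kappa/m)^{|\alpha|}\quad(y\in R_j), \tag{2.3}
$$
for all such polynomials $p$ and $(\cdot-y)^\alpha$. For $a\in\mathbb R^J$ we write $s_{m,a}=\sum_ja_jB_j^m$.

### 2.3. Approximation with bounded coefficients

**Lemma 2.2.** *Let $w_0\in C^r([0,1]^d)$ for an integer $1\le r\le q$. There is a constant $K$ such that for every $m\in\mathbb N$ some $a\in\mathbb R^J$ satisfies*
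$$
\max_j|a_j|\le K,\qquad \|w_0-s_{m,a}\|_\infty\le Km^{-r}.
$$

*Proof.* Consider the Taylor polynomial of $w_0$ at $y$ and its B-spline coefficients,
$$
T_y=\sum_{|\alpha|<r}\frac{D^\alpha w_0(y)}{\alpha!}(\cdot-y)^\alpha,\qquad g_j(y)=\lambda_j(T_y).
$$
By (2.3) we have the exact representation $w_0(x)=T_x(x)=\sum_jg_j(x)B_j^m(x)$. When $T_y$ is differentiated with respect to $y_i$ the sum telescopes, leaving
$$
\frac{\partial T_y}{\partial y_i}=\sum_{|\alpha|=r-1}\frac{\partial_iD^\alpha w_0(y)}{\alpha!}(\cdot-y)^\alpha .
$$
Apply $\lambda_j$ to $T_y$ and to this derivative. The bound in (2.3) shows that on $R_j$ we have $|g_j|\le K'$ and $|\partial_ig_j|\le K'm^{1-r}$, with $K'$ independent of $m$ and $j$.

Let $a_j$ be the value of $g_j$ at any point of $R_j$, so that $|a_j|\le K'$. The sides of $R_j$ have length at most $\kappa/m$, so the mean value theorem gives $|g_j-a_j|\le d\kappa K'm^{-r}$ on $R_j$. Hence
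$$
|w_0(x)-s_{m,a}(x)|\le\sum_j|g_j(x)-a_j|\,B_j^m(x)\le d\kappa K'm^{-r}. \qquad\square
$$

## 3. Gaussian random splines

Let $Z^m$ be a standard Gaussian vector in $\mathbb R^J$. The Gaussian spline process with partition size $m$ is $W^m=s_{m,Z^m}$. As in [2, 13], we bound its small ball probabilities by the probability of a cube of coefficients.

**Lemma 3.1.** *For all $m\in\mathbb N$, $a\in\mathbb R^J$ and $n\ge4$,*
$$
-\log\mathbb P\big(\|W^m-s_{m,a}\|_\infty\le1/n\big)\le\|a\|^2+2J\log n .
$$

*Proof.* The $B^m_j$ are nonnegative and sum to one, so the event occurs if $|Z^m_j-a_j|\le1/n$ for all $j$. On $[a_j-1,a_j+1]$ the standard normal density is at least $(2\pi)^{-1/2}e^{-a_j^2-1}\ge e^{-a_j^2}/8$. The $j$th of these independent events therefore has probability at least $e^{-a_j^2}/(4n)\ge e^{-a_j^2}n^{-2}$. □

## 4. Posterior contraction results

### 4.1. Deterministic partition size

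The non-adaptive result, Theorem 4.1 of [5], is immediate from the two preceding lemmas. We record it for completeness and do not use it later. The left side of (4.1) is the concentration function of $W^{m_n}$, written in terms of coefficients.

**Theorem 4.1.** *Let $w_0\in C^r([0,1]^d)$ for an integer $1\le r\le q$. Let $m_n\asymp(n/\log n)^{1/(d+2r)}$ and $\varepsilon_n=c(n/\log n)^{-r/(d+2r)}$. If $c$ is large enough, then for all large $n$,*
$$
\inf\big\{\|a\|^2:\|s_{m_n,a}-w_0\|_\infty\le\varepsilon_n\big\}-\log\mathbb P\big(\|W^{m_n}\|_\infty\le\varepsilon_n\big)\le n\varepsilon_n^2 . \tag{4.1}
$$

*Proof.* For large $c$ we have $\varepsilon_n\ge Km_n^{-r}\vee n^{-1}$. By Lemma 2.2, and Lemma 3.1 with $a=0$, the left side is then at most $q^dm_n^d(K^2+2\log n)$. This is bounded by a fixed multiple of $n\varepsilon_n^2/c^2$. □

### 4.2. Adaptation using a random partition size

Let $M$ be an $\mathbb N$-valued random variable, independent of the vectors $Z^m$, and put $W=W^M$. We denote by $N(\varepsilon,U,\|\cdot\|_\infty)$ the least number of balls of radius $\varepsilon$ that cover $U$. The following is the main theorem of [5].

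**Theorem 4.2.** *Let $C_1,C_2,D_1,D_2>0$ and $t\ge0$, and assume that*
$$
C_1\exp(-D_1m^d\log^tm)\le\mathbb P(M=m)\le C_2\exp(-D_2m^d\log^tm),\qquad m\ge1. \tag{4.2}
$$
*Let $w_0\in C^r([0,1]^d)$ for an integer $1\le r\le q$, and set*
$$
\varepsilon_n=c\,(n/\log^{1\vee t}n)^{-\frac r{d+2r}},\qquad
\bar\varepsilon_n=n^{-\frac r{d+2r}}(\log n)^{\frac{(1\vee t)r}{d+2r}+(\frac{1-t}2)_+}.
$$
*For every sufficiently large $c$ and every $C>0$, there are a constant $D>0$ and Borel sets $U_n\subset C([0,1]^d)$ such that, for all large $n$,*
$$
\mathbb P(\|W-w_0\|_\infty\le2\varepsilon_n)\ge\exp(-n\varepsilon_n^2), \tag{4.3}
$$
$$
\mathbb P(W\notin U_n)\le\exp(-Cn\varepsilon_n^2), \tag{4.4}
$$
$$
\log N(2\bar\varepsilon_n,U_n,\|\cdot\|_\infty)\le Dn\bar\varepsilon_n^2. \tag{4.5}
$$

As explained in [5], the general results of [7, 8, 14] turn these three assertions into the contraction rate $\varepsilon_n\vee\bar\varepsilon_n$ in the usual statistical settings. The law of $W$ does not involve $r$, so the resulting procedures are adaptive.

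### 4.3. Proof of Theorem 4.2

The notation $\lesssim$ means inequality up to a constant that depends only on $d,q,\kappa,r,w_0$ and the constants in (4.2). In particular, it does not depend on $c$ or $C$. Put
$$
\mu_n=(n/\log^{1\vee t}n)^{1/(d+2r)},\qquad \ell_n=(\log n)^{(1-t)_+},\qquad \rho_n=\mu_n^d\log^{1\vee t}n .
$$
In this notation,
$$
\varepsilon_n=c\mu_n^{-r},\qquad n\varepsilon_n^2=c^2\rho_n,\qquad n\bar\varepsilon_n^2=\ell_n\rho_n,\qquad \ell_n\log^tn=\log^{1\vee t}n. \tag{4.6}
$$
We take $n\ge4$ so large that $1\le\mu_n\le n$, $\log n\lesssim\log\mu_n$ and $1/n\le\varepsilon_n\wedge\bar\varepsilon_n$.

#### 4.3.1. The basic inequality

For $w\in C([0,1]^d)$, $m\in\mathbb N$ and $a\in\mathbb R^J$, define
$$
\varphi_n(w)=-\log\mathbb P(\|W-w\|_\infty\le1/n),\qquad H(m,a)=m^d\log^tm+\|a\|^2. \tag{4.7}
$$
Restrict to the event $\{M=m\}$. Lemma 3.1 and the lower bound in (4.2) give
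$$
\varphi_n(s_{m,a})\le-\log\mathbb P(M=m)+\|a\|^2+2J\log n\lesssim H(m,a)+m^d\log n .
$$
If $m\le\mu_n$, then $m^d\log n\le\rho_n$. If $m>\mu_n$, then $\log n\lesssim\log m$, and so $m^d\log n\le\ell_nm^d\log^tn\lesssim\ell_nH(m,a)$. Since $\ell_n\ge1$, there is a constant $A$ such that
$$
\varphi_n(s_{m,a})\le A\big(\rho_n+\ell_nH(m,a)\big)\qquad\text{for all } m\in\mathbb N,\ a\in\mathbb R^J. \tag{4.8}
$$

#### 4.3.2. Prior mass condition (4.3)

Take $m=\lceil\mu_n\rceil$ and $a$ as in Lemma 2.2. Then $\|a\|^2\le K^2J$, so $\ell_nH(m,a)\lesssim\ell_n\mu_n^d\log^tn=\rho_n$. By (4.8), $\varphi_n(s_{m,a})\lesssim\rho_n$. For all sufficiently large $c$ it follows from (4.6) that
$$
\varphi_n(s_{m,a})\le n\varepsilon_n^2,\qquad \|s_{m,a}-w_0\|_\infty\le K\mu_n^{-r}\le\varepsilon_n .
$$
As $1/n\le\varepsilon_n$, the triangle inequality gives (4.3).

#### 4.3.3. The sieve and the entropy condition (4.5)

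For a constant $D$ to be chosen in the next step, let
$$
U_n=\big\{w\in C([0,1]^d):\varphi_n(w)\le Dn\bar\varepsilon_n^2\big\}.
$$
This is a Borel set, since $\varphi_n$ is measurable by Fubini's theorem.

Consider points of $U_n$ at mutual distances greater than $2/n$. The balls of radius $1/n$ around them are disjoint, and each has prior mass at least $\exp(-Dn\bar\varepsilon_n^2)$. So there are at most $\exp(Dn\bar\varepsilon_n^2)$ such points. The balls of radius $2/n\le2\bar\varepsilon_n$ around a maximal family cover $U_n$, which proves (4.5).

#### 4.3.4. Remaining mass condition (4.4)

Let $X=H(M,Z^M)$, and fix $0<\theta\le1/4$ with $\theta(1+2q^d)\le D_2/2$. A standard normal variable $\xi$ satisfies $\mathbb Ee^{\theta\xi^2}=(1-2\theta)^{-1/2}\le e^{2\theta}$. The upper bound in (4.2) therefore gives
$$
\mathbb Ee^{\theta X}\le C_2\sum_{m\ge1}\exp\big(-(D_2-\theta)m^d\log^tm+2\theta q^dm^d\big)<\infty,
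$$
because the terms with $m\ge3$ are at most $\exp(-D_2m^d/2)$.

Choose $D=A\big(1+(Cc^2+1)/\theta\big)$ and apply (4.8) at the random point $W=s_{M,Z^M}$. If $W\notin U_n$, then
$$
D\ell_n\rho_n<\varphi_n(W)\le A\ell_n(\rho_n+X),
$$
and hence $\theta X>(Cc^2+1)\rho_n=Cn\varepsilon_n^2+\rho_n$. By Markov's inequality,
$$
\mathbb P(W\notin U_n)\le e^{-\rho_n}\,\mathbb Ee^{\theta X}\,\exp(-Cn\varepsilon_n^2).
$$
Since $\rho_n\to\infty$, this proves (4.4) and completes the proof of the theorem. □

### 4.4. Remarks on the assumptions

We have made explicit two conventions that are implicit in [5]. Neither restricts the result.

The first concerns the constants in (4.2), which are only called nonnegative in [5]. The theorem requires $C_1>0$ and $D_2>0$, and positivity of $C_2$ and $D_1$ is then automatic. Indeed, $C_1=0$ would allow $M\equiv1$, for which (4.3) fails unless $w_0$ is a polynomial. Similarly, $D_2=0$ would allow $\mathbb P(M=m)\propto m^{-2}$, in which case (4.4) forces $\mathbb P(W^n\in U_n)\ge1/2$ for large $n$. The process $W^n$ has at least a constant times $n$ independent values, each with variance at least $q^{-d}$. It therefore lies in any given ball of radius $2\bar\varepsilon_n$ with probability at most $e^{-\delta n}$, for some $\delta>0$, and (4.5) fails.

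The second concerns the knots outside $(0,1)$, which are not specified in [5]. That paper does use, in its Lemma 2.2, the bound $\max_j|a_j|\lesssim\|s_{m,a}\|_\infty$ uniformly in $m$. For $m\ge2$, the recursion (2.2) shows that the first B-spline $B_{1-q}$ is at most $1/(1+m|\tau_{2-q}|)$ on $[0,1]$. The bound used in [5] thus forces $|\tau_{2-q}|\lesssim1/m$, and likewise $\tau_{m+q-2}-1\lesssim1/m$. Knots further out do not affect the B-splines on $[0,1]$. Hence (2.1) covers every B-spline basis to which the argument of [5] applies.
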